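# Bonsai Nurseries: A Few Spanning Trees for Every Cardinality

Claude

*Autonomous unpublished manuscript*

## Abstract

A heaviest subtree on at most $k$ vertices is hard to find in a node-weighted graph, but easy to find in a tree. We ask how many spanning trees of a graph must be kept so that, for every $k$, one of them contains a subtree on at most $k$ vertices with a $1-\epsilon$ fraction of the optimal weight.

For connected undirected graphs with non-negative weights, the worst-case answer is $\frac1\epsilon\ln\frac1\epsilon\pm O(\frac1\epsilon)$, independently of the size of the graph. The cardinality constraint is never violated. We also show that the best ratio a single spanning tree can guarantee lies between $1/3$ and $2/3$, and that ratio $1/4.66$ is attainable in polynomial time. These results concern unrooted subtrees. If a root is prescribed, no fixed number of spanning trees guarantees any constant ratio.

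**Keywords:** Heavy Subtrees, Cardinality Constraints, Spanning Trees, Simultaneous Approximation

## 1 Introduction

Can we grow a tree before we know the size to which it will be pruned? If one tree is not enough, how many do we need?

Seufert, Bedathur, Mestre and Weikum [14] study the problem of finding a heavy subtree on at most $k$ vertices. They are motivated by visual analytics and the design of experiments, where the user should control $k$. Their Bonsai algorithm grows a tree by a primal-dual method, prunes it optimally by dynamic programming, and obtains a $\frac1{5(1+\epsilon)}$ fraction of the optimum.

The tree that Bonsai grows depends on $k$. A user who varies $k$ would prefer a few fixed trees, computed and drawn once, from which every answer can be cut. It is not clear that such trees exist. Good solutions of different sizes can form cycles with each other, and breaking a cycle makes one of them larger. A single surplus vertex can then cost half the weight, as it does in a path with two heavy ends.

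Call a family of spanning trees a *$\rho$-nursery* if, for every $k$, some member contains a subtree on at most $k$ vertices with a $\rho$ fraction of the optimal weight. Keeping one tree per weight scale gives a $(1-\epsilon)$-nursery of $O(\epsilon^{-1}\log n)$ trees in a graph with $n$ vertices.

Our main contribution removes the dependence on $n$ and determines the dependence on $\epsilon$, including the leading constant. For connected graphs with non-negative weights and $0<\epsilon<\frac12$, the worst-case number $\tau(\epsilon)$ of trees needed satisfies

$$\frac1\epsilon\ln\frac1{6\epsilon}\;\le\;\tau(\epsilon)\;\le\;\left\lceil\frac1\epsilon\ln\frac4\epsilon\right\rceil .$$

The construction is efficient. It turns any polynomial-time algorithm that finds an $\alpha$ fraction of the optimum for one $k$ into one that finds an $\alpha(1-\epsilon)$-nursery. We also show that $O(\epsilon^{-1}\log n)$ prize-collecting computations produce a *single* spanning tree that meets Bonsai's guarantee for all $k$ at once.

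Chapter 2 fixes the notation, and Chapter 3 constructs nurseries. Chapter 4 proves the lower bounds, including the one for rooted subtrees. Chapter 5 treats a single tree. Earlier work is discussed in Chapter 6, and Chapter 7 concludes.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a connected undirected graph on $n$ vertices with weights $w:V\to\mathbb R_{\ge0}$. We assume that $w^*:=\max_v w(v)$ is positive. For a subtree $X$, let $w(X)$ be the total weight of its vertices and $e(X)$ its number of edges. Statements about running time assume rational input.

### 2.1 Cardinality-Constrained Trees and Nurseries

For a subgraph $H$ and an integer $k\ge1$, let $\mathsf{OPT}_k(H)$ be the largest weight of a subtree of $H$ on at most $k$ vertices. Finding such a subtree of $G$ is the node-weighted $k$-cardinality tree problem (KCT). When $H$ is a tree, the dynamic program TreeDP solves it in polynomial time [4].

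**Problem 1: Nursery**

**Given** A graph $G$, weights $w$, and a ratio $0<\rho<1$.

**Goal** Find a small family $\mathcal N$ of spanning trees of $G$ such that

$$\max_{T\in\mathcal N}\mathsf{OPT}_k(T)\ \ge\ \rho\cdot\mathsf{OPT}_k(G)\qquad\text{for all }k\ge1 .$$

We write $\tau(\epsilon)$ for the least number of trees that suffices for $\rho=1-\epsilon$ on every instance $(G,w)$.

### 2.2 Prize-Collecting Steiner Trees

The following subroutine is needed only in Chapter 5. For $\beta\ge1$, a *$\beta$-routine* takes penalties $\pi:V\to\mathbb R_{\ge0}$ and returns a subtree $X$ such that every subtree $S$ satisfies

$$e(X)+\beta\,\pi(V\setminus V_X)\ \le\ \beta\big(e(S)+\pi(V\setminus V_S)\big). \tag{2.1}$$

An exact solver for the prize-collecting Steiner tree problem is a $1$-routine.

**Theorem 1 (Goemans and Williamson [9]; Gholami et al. [7, Theorem 2 and Section 1.2]).** There is a polynomial-time $2$-routine [9]. There are polynomial-time $\beta$-routines for constants $\beta$ arbitrarily close to $2\sqrt2-1$ [7].

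Both results are proved for rooted trees. To obtain (2.1), try every root and keep the tree that minimizes the left-hand side.

## 3 Algorithm

### 3.1 Main Idea

Our main result is the following.

**Theorem 2.** For $0<\epsilon<\frac12$ we have $\frac1\epsilon\ln\frac1{6\epsilon}\le\tau(\epsilon)\le\lceil\frac1\epsilon\ln\frac4\epsilon\rceil$. The lower bound holds even for planar graphs of treewidth at most two.

We prove the upper bound in a form that does not require optimal solutions.

**Theorem 3.** Let $0<\epsilon\le\frac12$, and let $t$ be the least integer with $(1-\epsilon)^t\le\epsilon/4$. Given a list $\mathcal S$ of subtrees of $G$, one can compute $t$ spanning trees with the following property. For every $S\in\mathcal S$, one of them has a subtree with at most $e(S)$ edges and weight at least $(1-\epsilon)w(S)$. The running time is polynomial in the input length and $1/\epsilon$.

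We choose a smallest known tree for each weight level and deal these trees out cyclically to $t$ spanning trees. Within a spanning tree, lighter trees take priority, so a heavy tree may have to make detours through its predecessors.

To restore the cardinality constraint, we clip off a few pieces, each smaller than the immediate predecessor. That predecessor is the smallest known tree of its level. Hence either every clipping is light, or we have found a better tree for that level and can start again.

### 3.2 Grafting and Trimming

We use two elementary operations. The first is the usual way of merging Steiner trees by priority; see, for example, [1, 5].

**Lemma 1.** Given subtrees $X_1,\dots,X_s$ of $G$, one can compute in polynomial time a spanning tree $\mathsf{Graft}(X_1,\dots,X_s)$ that contains, for each $i$, a subtree $U_i$ with
$$V_{X_i}\subseteq V_{U_i}\qquad\text{and}\qquad e(U_i)\le e(X_1)+\dots+e(X_i).$$

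*Proof.* Scan the edges of $X_1$, then those of $X_2$, and so on, and finally all remaining edges of $G$. Keep an edge whenever it closes no cycle. Once $X_i$ has been scanned, its vertices lie in one component of the current forest. Take this component as $U_i$. ■

The second operation is a variant of the folklore argument for splitting a tree.

**Lemma 2.** Let $b\ge0$ and $c\ge1$ be integers, let $d=\lceil c/2\rceil$, and let $X$ be a tree with $e(X)>b$. A polynomial-time procedure $\mathsf{Trim}(X,b,c)$ covers the vertices of $X$ by the following subtrees of $X$:

- one *remainder* with at most $b$ edges, and
- at most $\lceil (e(X)-b)/d\rceil$ *clippings*, each with fewer than $c$ edges.

*Proof.* Root $X$ and repeat the following step while more than $b$ edges remain.

If the current tree has fewer than $d$ edges, declare it a clipping and keep only the root. This ends the process.

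Otherwise, let $v$ be a deepest vertex with at least $d$ edges below it. A *branch* at $v$ consists of the subtree of a child together with the edge from that child to $v$. By the choice of $v$, each branch has at most $d$ edges.

- If some branch has exactly $d$ edges, delete it, keeping $v$. The deleted vertices span a clipping with $d-1$ edges.
- Otherwise, delete branches one at a time until at least $d$ edges are gone. Together with $v$, they form a clipping with at most $2d-2$ edges.

Both $d-1$ and $2d-2$ are less than $c$. If there are $r$ steps, then the first $r-1$ remove at least $d$ edges each and leave more than $b$ edges. Thus $(r-1)d<e(X)-b$. ■

### 3.3 Basic Algorithm

Define the weight levels $p_j=w^*(1-\epsilon)^{-j}$ for $j\ge0$. The choice of $t$ gives

$$4p_{j-t}\le\epsilon\,p_j\qquad(j\ge t). \tag{3.1}$$

Let $M$ be the largest index with $p_M\le w(V)$. Since $w(V)\le nw^*$, we have $M\le(\ln n)/\epsilon$.

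Members of $\mathcal S$ lighter than $w^*$ can be discarded, because the heaviest vertex serves them. Every other $S\in\mathcal S$ has a *level* $j\le M$, defined by $p_j\le w(S)<p_{j+1}$.

**Algorithm 1: Nursery$(G,w,\mathcal S,\epsilon)$**

1. Let the *pool* consist of $\mathcal S$, a heaviest vertex, and any spanning tree of $G$.
2. For $0\le j\le M$, let $A_j$ be a pool tree with the fewest edges among those of weight at least $p_j$. Put $c_j=e(A_j)$.
3. For $0\le r<t$, let $T_r=\mathsf{Graft}(A_r,A_{r+t},A_{r+2t},\dots)$. Let $U_j$ be the subtree that Lemma 1 associates with $A_j$.
4. For $t<j\le M$, run $\mathsf{Trim}(A_j,\,c_{j-t}-1,\,c_{j-t})$.
5. For each $S\in\mathcal S$ whose level $j$ satisfies $j>t$ and $e(U_j)>e(S)$, run $\mathsf{Trim}(U_j,\,e(S),\,c_{j-t})$ and $\mathsf{Trim}(S,\,c_j-1,\,c_{j-t})$.
6. If a remainder or clipping $Y$ from steps 4 and 5 has $e(Y)<c_i$ and $w(Y)\ge p_i$ for some $i$, add $Y$ to the pool and go to step 2. Otherwise return $T_0,\dots,T_{t-1}$.

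Note that $0=c_0<c_1\le\dots\le c_M$, and that $c_j\le e(S)$ for every $S\in\mathcal S$ of level $j$. Hence all calls to Trim meet the assumptions of Lemma 2.

### 3.4 Approximation Guarantee

Consider the last round of the algorithm. By step 6, every remainder or clipping $Y$ produced in this round satisfies

$$e(Y)<c_i\ \Longrightarrow\ w(Y)<p_i\qquad(0\le i\le M). \tag{3.2}$$

We first bound the detours caused by grafting.

**Lemma 3.** We have $e(U_j)\le c_j$ for $j\le t$, and $e(U_j)\le c_j+\frac32c_{j-t}$ for $j>t$.

*Proof.* Lemma 1 gives $e(U_j)\le c_j+c_{j-t}+c_{j-2t}+\cdots$, where the sum runs over non-negative indices. Since $c_0=0$, it suffices to show that $c_i\ge3c_{i-t}$ for all $i>t$.

Put $c=c_{i-t}$ and suppose that $c_i<3c$. In step 4, the tree $A_i$ is covered by a remainder and at most
$$\left\lceil\frac{c_i-c+1}{\lceil c/2\rceil}\right\rceil\le4$$
clippings. Each of these trees has fewer than $c$ edges. By (3.2) and (3.1),
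$$p_i\le w(A_i)<5p_{i-t}\le\tfrac54\epsilon\,p_i<p_i,$$
a contradiction. ■

The next lemma is the heart of the proof. Rounding a weight down to its level can already use up the whole error $\epsilon$, so it seems that nothing is left to pay for trimming. However, trimming is needed only when $S$ is barely larger than $A_j$, and then $S$ can be only slightly heavier than $p_j$.

**Lemma 4.** If $S\in\mathcal S$ has level $j$, then $U_j$ has a subtree with at most $e(S)$ edges and weight at least $(1-\epsilon)w(S)$.

*Proof.* If $e(U_j)\le e(S)$, take $U_j$ itself, since
$$w(U_j)\ge p_j=(1-\epsilon)p_{j+1}>(1-\epsilon)w(S).$$

Otherwise $j>t$ by Lemma 3, and step 5 applies to $S$. Put $d=\lceil c_{j-t}/2\rceil$ and
$$x=e(U_j)-e(S),\qquad y=e(S)-c_j+1 .$$
Lemma 3 gives $x+y\le3d+1$.

Let $U'$ and $S'$ be the remainders of $U_j$ and $S$, and let $r_1$ and $r_2$ be the respective numbers of clippings. Then
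$$r_1+r_2\le\left\lceil\frac xd\right\rceil+\left\lceil\frac yd\right\rceil\le\frac{x+y+2d-2}{d}<5 .$$

By (3.2), every clipping weighs less than $p_{j-t}$. Since $e(S')<c_j$, the same property gives $w(S')<p_j$. Therefore
$$w(U')\ge p_j-r_1p_{j-t}\qquad\text{and}\qquad w(S)<p_j+r_2p_{j-t}.$$
Combining these inequalities with $r_1+r_2\le4$ and (3.1), we obtain
$$w(U')>w(S)-4p_{j-t}\ge w(S)-\epsilon p_j\ge(1-\epsilon)w(S).$$
Finally, $e(U')\le e(S)$ by construction. ■

*Proof (Theorem 3).* Each return to step 2 decreases some $c_i$ and increases none. There are therefore at most $n(M+1)$ rounds, and each takes polynomial time. Lemma 4 gives the guarantee, because $U_j$ is a subtree of $T_{j\bmod t}$. ■

### 3.5 Complete Algorithm

Let $\mathcal S$ contain an optimal KCT solution for each $k=1,\dots,n$. Theorem 3 then gives a $(1-\epsilon)$-nursery. Since $1-\epsilon\le\exp(-\epsilon)$, it has at most $\lceil\frac1\epsilon\ln\frac4\epsilon\rceil$ trees. This proves the upper bound of Theorem 2. Taking $\epsilon=\frac12$ in Theorem 3 also shows that three trees always achieve ratio $\frac12$.

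Filling $\mathcal S$ with approximate solutions gives the algorithmic version.

**Corollary 1.** Suppose that a polynomial-time algorithm for KCT always obtains an $\alpha$ fraction of the optimum. Then, for $0<\epsilon\le\frac12$, an $\alpha(1-\epsilon)$-nursery of at most $\lceil\frac1\epsilon\ln\frac4\epsilon\rceil$ trees can be computed in time polynomial in the input length and $1/\epsilon$.

A query $k$ is answered by running TreeDP on each tree of the nursery.

## 4 Lower Bounds

### 4.1 The Number of Trees

We build many solutions, each indispensable for its own cardinality, no two of which fit into the same spanning tree.

**Lemma 5.** Let $0<\rho<1$, and let $2\le W_1<\dots<W_m$ be reals such that

(i) $\rho W_j>\lceil W_j\rceil-1$ for all $j$, and

(ii) $\rho W_j>W_{j-1}$ for all $j\ge2$.

Then there is a node-weighted planar graph of treewidth at most two in which every $\rho$-nursery has at least $m$ trees.

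*Proof.* Put $n_j=\lceil W_j\rceil$ and $L=mn_m$. Take two vertices $u,v$ of weight $1$.

For each $j$, add a *spider*: a new hub with $n_j$ internally disjoint paths, called *legs*, of $L+j$ edges each. One leg ends at $u$ and one at $v$. The other legs, if any, end at new vertices of weight $(W_j-2)/(n_j-2)\le1$. We call the far ends of the legs *feet*. All other vertices have weight $0$, so spider $j$ has weight $W_j$.

The graph consists of internally disjoint $u$–$v$ paths with pendant paths attached. It is therefore planar and has treewidth at most two.

Let $k_j=n_j(L+j)+1$. Spider $j$ shows that $\mathsf{OPT}_{k_j}(G)\ge W_j$. We claim that every subtree $X$ with at most $k_j$ vertices and weight at least $\rho W_j$ contains spider $j$.

By (i), the tree $X$ contains $f\ge n_j\ge2$ feet. Repeatedly delete leaves that are not feet. This preserves the weight and turns $X$ into a union of whole legs. If $X$ now contains $h\ge1$ hubs, then it has $f+h-1$ legs, because it is a tree.

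There is no room for $n_j+1$ legs, since
$$(n_j+1)(L+1)>n_jL+L\ge n_j(L+j).$$
Hence $h=1$ and $f=n_j$, so $X$ consists of $n_j$ legs of a single spider $i$. The size bound gives $i\le j$. Since $W_i\ge w(X)\ge\rho W_j$, condition (ii) excludes $i<j$. This proves the claim.

A $\rho$-nursery must therefore contain each spider in one of its trees. A spanning tree has only one $u$–$v$ path, so it contains at most one spider. ■

*Proof (Theorem 2, lower bound).* Put $\rho=1-\epsilon$, $a=\ln(1/\rho)$, $z=1/\epsilon$ and $N=\lceil z\rceil$. Start with $W_1=2$, which satisfies (i) because $\rho>\frac12$.

For each $s=3,\dots,N$, let
$$m_s=\left\lceil\frac1a\ln\frac{s}{s-1}\right\rceil-1,$$
and append the $m_s$ numbers
$$(s-1)\left(\frac{s}{s-1}\right)^{i/m_s},\qquad i=1,\dots,m_s .$$
These lie in $(s-1,s]$. Preceded by $s-1$, they form a geometric progression whose ratio exceeds $1/\rho$. Thus (i) and (ii) hold for the whole sequence.

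Since $a\le\epsilon/(1-\epsilon)$, we have $1/a\ge z-1$. The length of the sequence is therefore
$$m\ \ge\ 1+\frac1a\ln\frac N2-(N-2)\ \ge\ (z-1)\ln\frac z2-z+2 .$$
Finally, $\ln\frac z2=\ln7+\ln\frac z{14}\le2+\frac z{14}$ and $\frac{15}{14}<\ln3$. Hence
$$m\ \ge\ z\ln\frac z2-\frac{15}{14}z\ \ge\ z\ln\frac z6 .$$
Lemma 5 completes the proof. ■

### 4.2 Rooted Subtrees

Trimming is free to discard any part of a tree. Protecting even one vertex destroys the result.

**Theorem 4.** For all integers $t,N\ge1$ there is a node-weighted planar graph with a root and the following property. For any $t$ spanning trees there is a $k$ such that all their rooted subtrees on at most $k$ vertices weigh at most $2/N$ times the rooted optimum for $k$.

*Proof.* We build blocks $j=1,\dots,t+1$. Block $j$ is a chain of $N$ cycles. Each cycle has an entry and an exit vertex, and its exit is the entry of the next cycle.

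In cycle $i$ of block $j$, the entry and exit are joined by a *short side* of $\ell_{j,i}=8Nx_j4^{N-i}$ edges and a *long side* of $\ell_{j,i}+x_j$ edges. Put $\Lambda_j=\sum_i\ell_{j,i}$. Choose the positive even integers $x_{t+1},\dots,x_1$, in this order, so that
$$x_j>\Lambda_{j'}+Nx_{j'}\qquad\text{for all }j'>j. \tag{4.1}$$

The middle vertex of each long side in block $j$ has weight $w_j=(N+1)^j$. All other weights are $0$. Join the last exit of block $j$ to the first entry of block $j+1$ by a path of $Nx_j+1$ edges. The root is the first entry of block $1$.

Let $D_j$ be the distance from the root to the last exit of block $j$, and put $b_j=D_j+Nx_j$. Taking short sides before block $j$ and long sides within it gives a rooted path with $b_j$ edges and weight $Nw_j$.

Say that a spanning tree $T$ *serves* $j$ if it has a rooted subtree $X$ with $e(X)\le b_j$ and $w(X)>2w_j$. Such an $X$ cannot reach block $j+1$, and the earlier blocks weigh less than $w_j$ in total. So $X$ contains the weighted vertices of two cycles $i<i'$ of block $j$.

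The path in $X$ from the root to cycle $i'$ crosses cycle $i$. It has at least $D_j-\sum_{h>i}\ell_{j,h}\ge D_j-\ell_{j,i}/3$ edges. If it used the short side of cycle $i$, then reaching the weighted vertex of that cycle would take more than $\ell_{j,i}/2$ further edges. This would give $e(X)>D_j+\ell_{j,i}/6>b_j$. Hence $T$ contains the whole long side of cycle $i$.

Every path in $T$ from the root to a later block $j'$ must use this long side. By (4.1), it has at least $D_{j'}-\Lambda_{j'}+x_j>b_{j'}$ edges. Thus $T$ does not serve $j'$.

Each spanning tree therefore serves at most one block. Any $t$ trees leave some block $j$ unserved, and $k=b_j+1$ has the required property. ■

## 5 A Single Tree

We now return to unrooted subtrees and ask what one spanning tree can achieve.

**Theorem 5.** Let $0<\delta\le1$ and $1\le\beta\le2$. Using $O(\delta^{-1}\log n)$ calls to a $\beta$-routine and one call to Graft, one can compute a spanning tree $T$ with
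$$\mathsf{OPT}_k(T)\ \ge\ \frac{\mathsf{OPT}_k(G)}{1+2\beta(1+\delta)}\qquad\text{for all }k\ge1 .$$

### 5.1 Sweeping the Penalty Scale

Like Bonsai, we use the penalties $\lambda w$. Instead of searching for one suitable $\lambda$, we sweep it upwards. A tree is accepted when its gain over the previous record weight pays for all of its edges.

**Algorithm 2: SingleTree$(G,w,\delta)$**

1. Put $\lambda_i=(1+\delta)^i/(\beta w(V))$, and let $I$ be the first index with $\lambda_I\ge n/w^*$. Put $W_{-1}=w^*$.
2. For $i=0,\dots,I$, let $X_i$ be the output of the $\beta$-routine for the penalties $\lambda_iw$.
   - If $e(X_i)\le\beta\lambda_i\big(w(X_i)-W_{i-1}\big)$, accept $X_i$ and put $W_i=w(X_i)$.
   - Otherwise put $W_i=W_{i-1}$.
3. Return the tree $T$ obtained by applying Graft to the accepted trees, in order.

Since $w(V)\le nw^*$, we have $I=O(\delta^{-1}\log n)$.

### 5.2 Approximation Guarantee

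Let $K_i$ be the total number of edges in the trees accepted in iterations $0,\dots,i$.

**Lemma 6.** For $0\le i\le I$:

(i) $K_i\le\beta\lambda_i(W_i-w^*)$;

(ii) $w(S)\le W_i+e(S)/\lambda_i$ for every subtree $S$ of $G$;

(iii) $T$ has a subtree with at most $K_i$ edges and weight at least $W_i$.

*Proof.* The acceptance test makes the sequence $W_i$ non-decreasing. Summing it over the accepted trees gives
$$K_i\le\sum_{h\le i}\beta\lambda_h(W_h-W_{h-1})\le\beta\lambda_i(W_i-w^*),$$
which is (i).

For (ii), rearrange (2.1) as
$$w(S)-\frac{e(S)}{\lambda_i}\ \le\ w(X_i)-\frac{e(X_i)}{\beta\lambda_i}.$$
If $X_i$ is accepted, the right-hand side is at most $w(X_i)=W_i$. If it is rejected, the right-hand side is less than $W_{i-1}=W_i$.

For (iii), apply Lemma 1 to the last tree accepted up to iteration $i$. If there is none, take a heaviest vertex. ■

The next statement is the Euler-tour lemma of [14, Lemma 2], with edges counted in place of vertices.

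**Lemma 7.** If $U$ is a tree with $e(U)\le K$, and $1\le k\le K$, then $\mathsf{OPT}_k(U)\ge\frac k{2K}w(U)$.

*Proof.* If $e(U)<k$, take $U$ itself. Otherwise, an Euler tour of the doubled tree is a cyclic sequence of $2e(U)$ vertex visits. Each of its $2e(U)$ windows of $k$ consecutive visits spans a subtree on at most $k$ vertices. Every vertex lies in at least $k$ windows, so the heaviest window suffices. ■

*Proof (Theorem 5).* Fix $k$, and put $g=\mathsf{OPT}_k(T)$. Let $S$ be an optimal solution for $k$ in $G$.

If $K_I<k$, then $g\ge W_I\ge w^*$ by Lemma 6(iii). Part (ii) gives $w(S)\le W_I+n/\lambda_I\le2g$, which is enough.

Otherwise let $i$ be the first index with $K_i\ge k$. Part (i) gives $K_0<1$, so $i\ge1$. Since $K_{i-1}<k$, part (iii) yields $g\ge W_{i-1}$. Parts (iii) and (i), together with Lemma 7, also yield
$$g\ \ge\ \frac{kW_i}{2K_i}\ \ge\ \frac k{2\beta\lambda_i}.$$
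Applying part (ii) at index $i-1$, we conclude that
$$w(S)\le W_{i-1}+\frac k{\lambda_{i-1}}\le g+2\beta(1+\delta)g .\qquad■$$

**Corollary 2.**

(i) Every instance has a spanning tree that forms a $\frac13$-nursery.

(ii) For every $\rho>\frac23$, some instance has no $\rho$-nursery consisting of one tree.

(iii) For $0<\epsilon\le1$, one tree with ratio $\frac1{5(1+\epsilon)}$ can be found with $O(\epsilon^{-1}\log n)$ calls to a $2$-routine. One tree with ratio $1/4.66$ can be found in polynomial time.

*Proof.* For (i), take $\beta=1$ and let $\delta\to0$. There are only finitely many spanning trees, so one of them attains the limit.

For (ii), apply Lemma 5 with $W_1=2$ and $W_2=3$.

For (iii), combine Theorems 1 and 5, and note that $1+2(2\sqrt2-1)<4.66$. ■

## 6 Related Work

**One cardinality.** KCT is the unit-cost case of the unrooted budgeted prize-collecting tree problem. Johnson et al. [10] gave approximation factor $5+\epsilon$, Levin [11] gave $4+\epsilon$, and Paul et al. [13] gave $2$. These algorithms receive the budget as input. Corollary 1 transfers any guarantee of this kind to a fixed family of trees, at a loss of $1-\epsilon$. From Bonsai [14] we take the separation of growing from pruning, the scaled penalties, and Lemma 7. The final comparison in the proof of Theorem 5 parallels their Lemma 3.

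**All cardinalities, with a relaxed budget.** Combining trees of doubling cost goes back to the minimum latency problem [3]. The technique is also used for multicast routing [5] and for the incremental $k$-MST problem [12]. Given exact solutions, it produces one spanning tree that reaches $\mathsf{OPT}_k(G)$ with at most $4k$ edges. Lemma 7 turns this into ratio $1/8$, which Corollary 2 improves to $1/3$.

Disser et al. [6] use density-greedy and scaling methods to construct nested rooted trees for a growing budget. They show that slack in the budget is unavoidable there. Theorem 4 shows that it remains unavoidable when nesting is dropped and any fixed number of spanning trees is allowed.

**Cyclic schedules.** Dealing out geometric levels in cyclic order is the idea behind the optimal multiprocessor contract schedules of Bernstein et al. [2]. Applied to tree sizes, their schedule gives $t$ trees that exceed the cardinality by a factor $1+O(t^{-1}\log t)$. Such an excess can cost half the weight to repair. Lemmas 3 and 4 are what allow us to keep the constraint exact. The scheduling lower bound does not apply directly to nurseries, since subtrees can share edges and can be pruned.

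**Other simultaneous guarantees.** Goel and Post [8] construct one tree that approximates single-sink buy-at-bulk for all concave cost functions. Their question is close in spirit to ours, but concerns a different objective. We know of no earlier study of the quantity $\tau(\epsilon)$.

## 7 Conclusions

In a connected graph with non-negative node weights, $(1-\epsilon)$-optimal unrooted subtrees of all cardinalities can be cut from $\frac1\epsilon\ln\frac1\epsilon+O(\frac1\epsilon)$ spanning trees. This number is optimal up to the lower-order term. The trees can be built from any approximation algorithm for KCT, at the cost of that algorithm's ratio. With a prescribed root, no bounded family gives a constant ratio.

We have not determined the best ratio for a single tree, which lies between $1/3$ and $2/3$. The constant in the $O(1/\epsilon)$ term of $\tau(\epsilon)$ also remains open.
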